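# Assessing External Validity Over Intersectional Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative worst-case treatment effect (WTE) at level $\alpha$ certifies a finding on every subpopulation of size at least $\alpha$. Subgroups formed by crossing several attributes are usually far smaller. We ask what share of people can belong to at least one such subgroup in which the finding is reversed. For $d$ independent attributes, we show that the largest possible share is the zero crossing of the WTE curve after $d-1$ further rounds of tail-averaging. The answer is exact for every effect distribution and has an exact extension to dependent attributes. For subgroups that cross at most $k$ of arbitrarily many independent attributes, we give bounds that do not depend on the number of attributes. For attributes of a prescribed finite type, we find the exact exponential rate at which $\alpha$ must shrink. Each fair binary attribute costs a factor $(1+\sqrt2)/2$.

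## 1 Introduction

The population that adopts a treatment is often a narrow slice of the one that was studied, such as older low-income residents of one region. A finding that holds on average may be reversed on that slice. Jeong and Namkoong [13] guard against this with $\mathrm{WTE}_\alpha$, the least favorable average effect among subpopulations of size at least $\alpha$. One of their motivations is *intersectionality*: effects vary with combinations of attributes, so checking a few fixed subgroups is inadequate.

Their Medicaid example shows both the appeal and the limit of this guarantee. There, the sign of the effect depends jointly on ethnicity, citizenship and education. A finding at level $\alpha=20\%$ covers such a subgroup only if it contains a fifth of the population, which few three-way subgroups do. The WTE permits smaller subgroups to fail, and there are many of them.

We therefore study the *exposed share*, the fraction of people who belong to at least one intersectional subgroup in which the finding is reversed. This is also the fraction who would lose access if the treatment were withdrawn from every such subgroup. How large can it be, given the WTE?

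With one attribute, a negative $\mathrm{WTE}_\alpha$ keeps the exposed share below $\alpha$, however fine the categories are. With two independent attributes, the sign of $\mathrm{WTE}_\alpha$ gives no bound at all. The whole curve, however, determines the answer, and our main result computes it for any number of attributes and any bounded degree of dependence (Section 3). For instance, if effects are at most $B$ and $\mathrm{WTE}_\alpha\le-\epsilon$, the sharp bound for two independent attributes is
$$\min\big\{1,\ \alpha\,(1+\epsilon/B)\log(1+B/\epsilon)\big\}.$$

Studies often record hundreds of attributes and cross only a few at a time. Under independence, we show that the number recorded has little effect on the bound (Section 4). Finally, for attributes whose categories are prescribed, we determine how fast $\alpha$ must decrease with their number (Section 5).

**Related work.** Kallus [15] bounds tail averages of individual effects and develops robust inference for the WTE. Li et al. [18] estimate the smallest subpopulation size at which a prediction model remains acceptable. Boyarsky et al. [5] treat shifts in site-level variables. In algorithmic fairness, Kearns et al. [16] audit overlapping subgroups, discounting each by its size. None of these works bounds the union of the small subgroups that fail.

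Our question concerns a maximal function. For one attribute, its answer is the Hardy–Littlewood bound for martingales, which is known to be sharp [4, 8]. For independent attributes, iterating a one-parameter inequality is also classical [14, 6, 3], and this gives our upper bound in the independent case. Examples going back to Bohr [11] and the estimates of Solyanik and of Hagelstein and Parissis [12] establish the right orders for rectangles, up to constants. To our knowledge, it has not been shown that the iterated bound is attained exactly, for every distribution. We prove this and extend it to dependent attributes. Our construction borrows Bohr's use of hyperbolic regions and repeated filling.

Cichomski and Osękowski [7] bound the maximal function of a fixed number of unrelated filtrations. Their bound grows with the number of filtrations, whereas ours does not depend on how finely attributes are divided. Section 4 draws on Poisson comparison for independent sums [2] and on moment bounds for overlap counts, as in [17]. Section 5 uses the telescoping argument of Gelfand and Pinsker [10] and the blowing-up method [1].

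## 2 Approach

Let $\tau$ be the conditional average treatment effect of a randomly drawn person, with $\mathbb E\tau^2<\infty$. As in [13], negative effects are desirable. Write $q(u)=\inf\{t:P(\tau>t)\le u\}$ for the upper quantile function of $\tau$. By [13, Lemma 1],
$$\mathrm{WTE}_\alpha=\inf_\eta\Big\{\eta+\frac1\alpha\mathbb E(\tau-\eta)_+\Big\}=\frac1\alpha\int_0^\alpha q(u)\,du. \tag{1}$$
Thus the WTE curve and the law of $\tau$ determine each other.

Let $X=(X_1,\dots,X_d)$ be the attributes that define subgroups. The effect $\tau$ may also depend on other covariates. Each attribute has a *hierarchy*: a finite family of categories of positive probability, including the whole range, any two of which are nested or disjoint. Examples are states and counties, or income below each of several thresholds.

A *subgroup* is an event $G=\{X_1\in A_1,\dots,X_d\in A_d\}$ of positive probability, where each $A_j$ is a category. It *fails* if $\mathbb E[\tau\mid G]>0$. The exposed share is
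$$\Pi=P\Big(\bigcup\{G: G\text{ fails}\}\Big).$$
We write $\Pi_k$ for the same quantity when subgroups may restrict at most $k$ attributes.

We measure dependence among attributes by a sensitivity parameter $\Gamma\ge1$.

**Assumption 1.** The law of $X$ has a density $w$ with respect to a product probability measure $R$, and $\sup w\le\Gamma\inf w$.

Independence is the case $\Gamma=1$. Some of our results use only one point of the WTE curve.

**Assumption 2.** For some $\alpha\in(0,1)$ and $B,\epsilon>0$, we have $\tau\le B$ and $\mathrm{WTE}_\alpha\le-\epsilon$. We write $L=\log(1+B/\epsilon)$.

Let $S_d$ be a product of $d$ independent uniform variables on $(0,1)$, with $S_0=1$. Its density and distribution function are
$$K_d(v)=\frac{\log^{d-1}(1/v)}{(d-1)!},\qquad F_d(v)=v\sum_{j=1}^{d}K_j(v).$$
Let $\mathcal D_\Gamma$ be the set of distribution functions $\Phi$ on $[0,1]$ whose density $\varphi$ satisfies $\sup\varphi\le\Gamma\inf\varphi$. With $S=S_{d-1}$, define the *intersectional WTE*
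$$\mathrm{IWTE}_\beta=\sup_{\Phi\in\mathcal D_\Gamma}\frac{\mathbb E\big[S^{-1}\Phi(S)\,\mathrm{WTE}_{\beta\Phi(S)}\big]}{\mathbb E\big[S^{-1}\Phi(S)\big]}
=\sup_{\Phi\in\mathcal D_\Gamma}\frac{\int_0^1q(\beta\Phi(v))\,\varphi(v)K_d(v)\,dv}{\int_0^1\varphi(v)K_d(v)\,dv}. \tag{2}$$
The two forms agree because $K_d(v)=\mathbb E[S^{-1}\mathbf 1\{v\le S\}]$. Like the WTE, this curve is nonincreasing in $\beta$, and the two coincide when $d=1$.

Under independence, (2) reduces to
$$\mathrm{IWTE}_\beta=\mathbb E\,\mathrm{WTE}_{\beta S_{d-1}}=H^dq(\beta),\qquad\text{where } Hq(\beta)=\frac1\beta\int_0^\beta q .$$
Each additional attribute therefore averages the curve once more. For $d=2$, the difference between $\mathrm{IWTE}_1$ and the average effect is the area under the targeting operator characteristic [19] of the oracle ranking.

## 3 Sharp bound on the exposed share

Our main result identifies the largest exposed share that is compatible with a WTE curve. Throughout, $\sup\emptyset=0$.

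**Theorem 1.** *Fix $d$, $\Gamma$ and a WTE curve. Over all populations with this curve that satisfy Assumption 1, and all hierarchies,*
$$\sup\Pi=\sup\{\beta\in(0,1]:\mathrm{IWTE}_\beta>0\}.$$

To build intuition, suppose the attributes are independent and $\tau$ has a log-concave density. Then $q(u)$ is concave in $\log(1/u)$, and hence so is $\mathrm{WTE}_u$. Jensen's inequality gives $\mathrm{IWTE}_\beta\le\mathrm{WTE}_{\beta e^{-(d-1)}}$, so
$$\mathrm{WTE}_\alpha\le0\quad\Longrightarrow\quad\Pi\le e^{d-1}\alpha .$$
Jensen's inequality is an equality for shifted exponential effects, so the factor $e$ per additional attribute cannot be improved.

Without a shape restriction, a single reported WTE is informative only through its margin. Let $\rho=\inf_{\Phi\in\mathcal D_\Gamma}\int\varphi K_d$, which lies in $[1/\Gamma,1]$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $d\ge2$, and define $x$ by $F_{d-1}(x)=\frac{\rho}{\Gamma}\cdot\frac{\epsilon}{B+\epsilon}$. Then*
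$$\Pi\le\min\Big\{1,\ \alpha\,\Big(1+\frac\epsilon B\Big)\frac{K_d(x)}{\rho}\Big\}. \tag{3}$$
*When $\Gamma=1$, the right side equals $\sup\Pi$ for all $\alpha$, $B$ and $\epsilon$.*

See Appendix C for the proof. The table gives the sharp multiplier of $\alpha$ under independence.

| $B/\epsilon$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| 1 | 1.39 | 2.82 | 6.37 |
| 9 | 2.56 | 8.41 | 27.9 |
| 99 | 4.65 | 22.3 | 100 |

With four independent attributes, a finding at $\alpha=20\%$ is compatible with nearly everyone being exposed. This is so even when the certified benefit $\epsilon$ is as large as the greatest possible harm $B$.

Corollary 1 requires no new estimator. Under their Assumptions 1–5, Jeong and Namkoong [13, Theorem 1] show that their estimator satisfies $\sqrt n(\hat\omega_\alpha-\mathrm{WTE}_\alpha)/\hat\sigma_\alpha\Rightarrow N(0,1)$. Set $\hat\epsilon=-\hat\omega_\alpha-z_{1-\delta}\hat\sigma_\alpha/\sqrt n$. Evaluate (3) at $\hat\epsilon$ if it is positive, and report $1$ otherwise. The result is an asymptotic $1-\delta$ upper confidence bound for $\Pi$. It holds simultaneously over all hierarchies, including those chosen after seeing the data.

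### Sketch of proof for Theorem 1

In Part I (Appendix A), we note that a subgroup fails exactly when $w\tau$ has positive average over it under $R$. We iterate the one-attribute inequality under $R$, after localizing to the exposed set. Changing back to $P$ distorts the ranks within that set, and this distortion is the $\Phi$ in (2).

In Part II (Appendix B), we cover the region $\{x_1\cdots x_d\le\theta\}$ by boxes of volume $\theta$ anchored at the origin. Within each box, $x_1\cdots x_d/\theta$ has the law of $S_d$. Over the whole region, it is nearly uniform when $\theta$ is small. If effects are ranked by this product, every box therefore overweights harmed people by the factor $K_d$. The region itself is small, so we repeat the construction on fresh coordinates until it covers the required share. $\diamond$

## 4 Low-order subgroups of many attributes

We now let $d$ be arbitrary and cross at most $k$ attributes at a time. The case $k=1$ is the usual forest plot. For $\beta\in(0,1)$, let $\pi_m(\beta)=P(N\ge m)$, where $N$ is Poisson with $P(N\ge1)=\beta$.

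**Theorem 2.** *Let the attributes be independent, and take suprema over all $d$, populations and hierarchies.*

*(a) Given the WTE curve,*
$$\sup\Pi_1=\sup\Big\{\beta\in(0,1):\sum_{m\ge1}\pi_m(\beta)\,\mathrm{WTE}_{\pi_m(\beta)}>0\Big\}.$$

*(b) Under Assumption 2 with $L\ge1$, there is a constant $C_k$ depending only on $k$ such that*
$$\Pi_k\le C_k\,\alpha L^{k-1}\Big(1+\frac{L}{\log(e/\Pi_k)}\Big). \tag{4}$$
*If also $L\le\alpha^{-1/(2k)}$ and $\alpha$ is below a constant depending on $k$, then, up to factors depending only on $k$,*
$$\sup\Pi_k\asymp\alpha L^{k-1}\Big(1+\frac L{\log(1/\alpha)}\Big). \tag{5}$$

See Appendix D for the proof. Exactly $k$ attributes already allow the order $\alpha L^{k-1}$. Hence, when $\epsilon/B$ is at least a fixed power of $\alpha$, choosing the $k$ attributes from an unlimited supply costs only a constant factor. A union bound would cost $\binom dk$.

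## 5 Asymptotics for prescribed attributes

The extremal populations in Theorem 1 have deep hierarchies, whereas many real attributes are binary. We now fix the type of attribute and allow subgroups of every order.

Let $X_1,\dots,X_d$ be i.i.d. with a fully supported law $\nu$ on a finite set, and let them share one hierarchy. A *selection* $\sigma$ assigns to each value $x$ a category containing it. For a law $Q$, let $Q^\sigma=\sum_xQ(x)\,\nu(\cdot\mid\sigma(x))$, and define
$$\Delta(Q)=\max_\sigma\ \mathrm{KL}(Q^\sigma\|\nu)-\mathrm{KL}(Q\|\nu).$$
Let $\hat\Delta$ be the least concave majorant of $\Delta$, and set $\kappa=\hat\Delta(\nu)$.

**Theorem 3.** *Fix $B,\epsilon,\gamma>0$, set $\alpha=e^{-\gamma d}$, and let $d\to\infty$. The supremum of $\Pi$ over effects satisfying Assumption 2 tends to $0$ if $\gamma>\kappa$, and to $1$ if $\gamma<\kappa$. For fair binary attributes, $e^\kappa=(1+\sqrt2)/2$.*

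See Appendix E for the proof. In our construction, the harmed people cluster around the words of a covering code.

For comparison, we record the answer when dependence is unrestricted. Call an attribute *categorical* if its proper categories are disjoint. The upper bound below is essentially the argument of [7] combined with Sperner's chain decomposition.

**Proposition 1.** *For $d\ge2$ categorical attributes with an arbitrary joint law, and a given WTE curve,*
$$\sup\Pi=\sup\Big\{\beta\in(0,1]:\int_0^\beta\Big[\tbinom{d}{\lfloor d/2\rfloor}q_+-q_-\Big]>0\Big\}.$$

Here $q_+$ and $q_-$ are the positive and negative parts of $q$. With three binary attributes, for example, one counts harms three times as heavily as benefits and finds where the resulting WTE curve crosses zero.

## 6 Discussion

The WTE does carry information about subgroups smaller than $\alpha$, since it limits how many people the failing ones can contain. Our results also offer a way to choose $\alpha$. The analyst fixes a tolerable exposed share and the number of attributes to be crossed, and then inverts (3).

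Exposure describes a person's subgroups, and an exposed person may still benefit individually. Our bounds are worst cases, approached by populations with very small subgroups, and a particular population may do much better. Theorems 2 and 3 require independence. For $k\ge2$, we have determined neither the constants in (5) nor the order outside its stated range. The exact bound for arbitrary overlapping intervals, in place of hierarchies, also remains open.

## Appendix

**Notation.** We write $q_\xi$ for the upper quantile function of $\xi$, and use independent randomization freely. By (1), every event $A$ satisfies
$$\mathbb E[\tau\mathbf 1_A]\le P(A)\,\mathrm{WTE}_{P(A)}. \tag{6}$$
Under Assumption 2, the infimum in (1) is attained at some $\eta=-c$. Hence
$$c\ge\epsilon,\qquad\mathbb E(\tau+c)_+\le\alpha(c-\epsilon). \tag{7}$$
The function $f=\mathbb E[(\tau+c)_+\mid X]/c$ then satisfies
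$$0\le f\le e^L,\qquad\mathbb Ef\le\alpha,\qquad\mathbb E[f\mid G]>1\ \text{ for every failing }G. \tag{8}$$

## A Proof of Theorem 1: Part I

We show that $\Pi>0$ implies $\mathrm{IWTE}_\Pi>0$. For $\xi\in L^2(R)$, define
$$M_j\xi(x)=\max_{A\ni x_j}\mathbb E_R[\xi\mid X_j\in A,\ X_{-j}=x_{-j}],$$
where $A$ ranges over the categories of attribute $j$. We begin with the classical one-attribute bound.

**Lemma 1.** *Under $R$, we have $q_{M_j\xi}\le Hq_\xi$.*

*Proof.* Fix $u$, and let $t=Hq_\xi(u)$ and $D=\{M_j\xi>t\}$. For fixed $x_{-j}$, the section of $D$ is the disjoint union of the maximal categories on which the average of $\xi$ exceeds $t$. If $R(D)>0$, it follows that $t<\mathbb E_R[\xi\mid D]\le Hq_\xi(R(D))$. Since $Hq_\xi$ is nonincreasing, $R(D)<u$. $\square$

Let $U$ be the union of the failing subgroups, let $u_0=R(U)$, and let $g=w\,\mathbb E[\tau\mid X]$. There are finitely many subgroups, so some $\delta>0$ satisfies $\mathbb E_R[g\mid G]\ge\delta$ for every failing $G$.

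Put $g_n=g\mathbf 1_U-n\mathbf 1_{U^c}$. Because $R$ is a product measure, $M_1\cdots M_d\,g_n(x)$ is at least the $R$-average of $g_n$ over any subgroup containing $x$. Failing subgroups lie in $U$, so $M_1\cdots M_d\,g_n\ge\delta$ on $U$. Applying Lemma 1 $d$ times gives
$$\delta\le H^dq_{g_n}(u)=\int_0^1q_{g_n}(uv)K_d(v)\,dv$$
for $u<u_0$, and by continuity for $u=u_0$.

Let $\bar q$ be the upper quantile function of $g$ under $R(\cdot\mid U)$. Then $q_{g_n}(u_0v)\le\max\{\bar q(v),-n\}$. Both $\bar q$ and $K_d$ are square integrable, so letting $n\to\infty$ yields $\int\bar qK_d\ge\delta$.

Breaking ties at random, construct $V$ that is uniform under $R(\cdot\mid U)$ and satisfies $g=\bar q(V)$ there. Under $P(\cdot\mid U)$, the density of $V$ is
$$\varphi(v)=\frac{\mathbb E_R[w\mid U,V=v]}{\mathbb E_R[w\mid U]}.$$
Its distribution function $\Phi$ therefore belongs to $\mathcal D_\Gamma$. Moreover,
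$$\mathbb E[\tau K_d(V)\mid U]=\frac{\mathbb E_R[gK_d(V)\mid U]}{\mathbb E_R[w\mid U]}>0 .$$

The event $U\cap\{V\le s\}$ has probability $\Pi\,\Phi(s)$. Writing $K_d(v)=\mathbb E[S^{-1}\mathbf 1\{v\le S\}]$ and applying (6), we obtain
$$0<\mathbb E[\tau K_d(V)\mid U]\le\mathbb E\big[S^{-1}\Phi(S)\,\mathrm{WTE}_{\Pi\Phi(S)}\big].$$
Hence $\mathrm{IWTE}_\Pi>0$. $\square$

## B Proof of Theorem 1: Part II

Fix $\beta\in(0,1)$ with $\mathrm{IWTE}_\beta>0$. Since the curve is nonincreasing, it suffices to show $\sup\Pi\ge\beta$. By (2), there is $\Phi\in\mathcal D_\Gamma$ such that
$$g(v)=q(\beta\Phi(v))\,\varphi(v)\quad\text{satisfies}\quad\int_0^1gK_d>0 .$$
Note that $g\in L^2[0,1]$.

**Lemma 2.** *There are $\theta_0>0$ and $t_0\in(0,1)$ such that $\mathbb E\,g\big(F_d(t\theta S_d)/F_d(\theta)\big)>0$ for all $\theta\in(0,\theta_0]$ and $t\in[t_0,1]$.*

*Proof.* Let $\psi(s)=F_d(t\theta s)/F_d(\theta)$, and let $\theta\downarrow0$ and $t\uparrow1$. Since $F_d(x)\sim xK_d(x)$ as $x\to0$, we have $\psi(s)\to s$. Thus $\psi(S_d)$ converges in law to $S_d$. Also,
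$$\psi'(s)\ge t\theta K_d(\theta)/F_d(\theta)\to1 .$$
The density of $\psi(S_d)$ has squared $L^2$ norm $\int K_d^2/\psi'$, which therefore stays bounded. Continuous functions are dense in $L^2$, so these densities converge weakly in $L^2$ to $K_d$. Hence $\mathbb E\,g(\psi(S_d))\to\int gK_d>0$. $\square$

**The population.** Choose $N$ so large that the solution $\theta$ of $(1-F_d(\theta))^N=1-\beta$ is at most $\theta_0$. Let $X_j=(X_{j1},\dots,X_{jN})\in(0,1]^N$, and let $R$ be Lebesgue measure. Put $T_i=\prod_{j}X_{ji}$ and $D=\{\min_iT_i\le\theta\}$, so that $R(D)=\beta$. On $D$, let $\iota$ be the first $i$ with $T_i\le\theta$. The variables
$$V=\frac{F_d(T_\iota)}{F_d(\theta)},\qquad V'=\frac{F_d(T_1)-F_d(\theta)}{1-F_d(\theta)}$$
are uniform under $R(\cdot\mid D)$ and $R(\cdot\mid D^c)$, respectively. Define
$$(w,\tau)=\begin{cases}\big(\varphi(V),\ q(\beta\Phi(V))\big)&\text{on }D,\\ \big(1,\ q(\beta+(1-\beta)V')\big)&\text{on }D^c.\end{cases}$$
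Assumption 1 holds because $\inf\varphi\le1\le\sup\varphi$. We have $P(D)=\beta$, and $\Phi(V)$ is uniform under $P(\cdot\mid D)$. Hence $\tau$ has exactly the prescribed law. On $D$, we have $w\tau=g(V)$.

**The hierarchies.** Divide $(0,1]$ into $n$ equal half-open cells. The categories of attribute $j$ are the sets
$$\{x_{j1}\in I_1,\ \dots,\ x_{j,i-1}\in I_{i-1},\ x_{ji}\le l/n\},$$
where $1\le i\le N$, $1\le l\le n$ and $I_1,\dots,I_{i-1}$ are cells. Any two of these sets are nested or disjoint.

**The exposed share.** Almost every $x\in D$ has $T_\iota<\theta$ and $T_i>\theta$ for $i<\iota$. For such an $x$ and all large $n$, two things hold:

1. For each $i<\iota$, we have $T_i>\theta$ throughout the product of the cells containing $x_{1i},\dots,x_{di}$.
2. There are grid points $s_j\in[x_{j\iota},1]$ with $\prod_js_j=t\theta$ for some $t\in[t_0,1]$. To find them, choose real $s_j$ with product in $(t_0\theta,\theta)$ and round up.

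Let $G$ be the subgroup that fixes these earlier cells and requires $X_{j\iota}\le s_j$ for all $j$. It contains $x$, and $\iota$ is constant on it. Under $R(\cdot\mid G)$, the variable $T_\iota$ has the law of $t\theta S_d$. Lemma 2 gives $\mathbb E_R[w\tau\mid G]>0$, so $G$ fails. By Fatou's lemma, $\liminf_{n}\Pi\ge P(D)=\beta$. $\square$

## C Proof of Corollary 1

Let $\lambda=\epsilon/(B+\epsilon)$, take $c$ from (7), and suppose $\Pi>0$. By Part I, some $\Phi\in\mathcal D_\Gamma$ has $\int q(\Pi\Phi)\varphi K_d>0$. Put $\zeta=(q(\Pi\Phi)+c)_+\,\varphi$. Then
$$\zeta\le(B+c)\Gamma,\qquad\int\zeta\le\frac{\alpha(c-\epsilon)}{\Pi}.$$
Also, $\int(K_d-K_d(x))_+=F_d(x)-xK_d(x)=F_{d-1}(x)=\lambda\rho/\Gamma$. Therefore
$$c\rho<\int\zeta K_d\le K_d(x)\frac{\alpha(c-\epsilon)}\Pi+(B+c)\lambda\rho .$$
Since $c-(B+c)\lambda=(1-\lambda)(c-\epsilon)$, this forces $c>\epsilon$ and gives (3).

For sharpness, let $\Gamma=1$. Define $c$ by $c/(B+c)=F_d(x)$, so that $c>\epsilon$. Let $\tau=B$ with probability
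$$a=\alpha\,\frac{c-\epsilon}{B+c}=\alpha\,\frac{xK_d(x)}{1-\lambda},$$
and let $\tau=-c$ otherwise. Then $\mathrm{WTE}_\alpha=-\epsilon$. Moreover, $\mathrm{IWTE}_\beta=-c+(B+c)F_d(\min\{1,a/\beta\})$, which is positive exactly when $\beta<a/x$. Theorem 1 gives $\sup\Pi=\min\{1,a/x\}$, the right side of (3). $\square$

## D Proof of Theorem 2

If $N$ counts how many of several independent events occur, then
$$P(N\ge m)\le P(N\ge1)^m. \tag{9}$$
To see this, examine the events in order. After each occurrence, the chance of another is at most $P(N\ge1)$.

### D.1 Proof of part (a)

If $\mathbb E\tau>0$, both sides equal one, so assume $\mathbb E\tau\le0$. Let $U_j$ be the event that $X_j$ lies in a failing category. It is a disjoint union of failing subgroups. Hence $\mathbb E[\tau\mathbf 1_{U_j}]>0$ unless $U_j$ is empty, and in particular $P(U_j)<1$.

Set $N_j=0$ off $U_j$. On $U_j$, draw $N_j$ independently from the Poisson law with mean $-\log P(U_j^c)$, conditioned to be positive. The $N_j$ are independent Poisson variables. Their sum $N$ has $P(N\ge1)=\Pi_1$, and $\mathbb E[\tau N]>0$ if $\Pi_1>0$.

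For $0<\beta<\Pi_1$, independent thinning of $N$ gives a Poisson variable $N'$ with $P(N'\ge1)=\beta$ and $\mathbb E[\tau N']>0$. By (6),
$$0<\sum_m\mathbb E[\tau\mathbf 1\{N'\ge m\}]\le\sum_m\pi_m(\beta)\,\mathrm{WTE}_{\pi_m(\beta)} .$$

Conversely, suppose this last sum is positive at some $\beta$. Take $d$ i.i.d. binary attributes whose sum $N_d$ has $P(N_d\ge1)=\beta$. Couple $\tau$ comonotonically with $N_d$, and independently of $X$ given $N_d$. Then
$$\mathbb E[\tau N_d]=\sum_m\int_0^{P(N_d\ge m)}q .$$
By (9) and Cauchy–Schwarz, the $m$-th term is at most $\|\tau\|_2\beta^{m/2}$ in absolute value. The Poisson limit and dominated convergence give $\mathbb E[\tau N_d]>0$ for large $d$. By symmetry, every subgroup $\{X_j=1\}$ fails, so $\Pi_1\ge\beta$. $\square$

### D.2 Upper bound in part (b)

Constants $c_k$ and $C_k$ may change from line to line. Take $f$ from (8), and let $r=\lceil L\rceil+1$ and $p=r/(r-1)$. Then $\|f\|_p^p\le e\alpha$ and $r^{p-1}\le2$. For a block $J$ of attributes, define
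$$M_J\xi(x)=\max_{j\in J,\ A\ni x_j}\mathbb E[\xi\mid X_j\in A,\ X_{J^c}=x_{J^c}].$$

**Lemma 3.** *For $\xi\ge0$ and a block $J$ of any size, $\|M_J\xi\|_p\le2er\|\xi\|_p$.*

*Proof.* Condition on $X_{J^c}$. Partition the space into sets $D_{jA}\subseteq\{X_j\in A\}$ on which $(j,A)$ attains the maximum. For $g\ge0$ with $\|g\|_r=1$, set
$$g_j=g\sum_A\mathbf 1_{D_{jA}},\qquad W_j=\sum_A\mathbf 1\{X_j\in A\}\frac{\mathbb E[g\mathbf 1_{D_{jA}}]}{P(X_j\in A)} .$$
Then $\mathbb E[gM_J\xi]=\mathbb E[\xi\sum_jW_j]$, and the $W_j$ are independent. For $\zeta\ge0$,
$$\mathbb E[\zeta W_j]\le\mathbb E\Big[g_j\max_{A\ni X_j}\mathbb E[\zeta\mid X_j\in A]\Big].$$
The categories of a hierarchy are atoms of a filtration. Doob's inequality and duality therefore give $\|W_j\|_n\le n\|g_j\|_n$ for integers $n\ge1$. The $g_j$ have disjoint supports, so $\sum_j\mathbb EW_j^n\le n^n\le e^nn!$ for $n\le r$.

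Expanding over partitions $\mathcal P$ of $\{1,\dots,r\}$, we get
$$\mathbb E\Big(\sum_jW_j\Big)^r\le e^r\sum_{\mathcal P}\prod_{I\in\mathcal P}|I|!\le e^r\,2^{r-1}r!\le(2er)^r .$$
The middle sum counts partitions into ordered lists, each of which arises by cutting a permutation. Hölder's inequality completes the proof. $\square$

**Reduction to $k$ blocks.** Assume $\Pi_k>0$, and assign the attributes at random to blocks $J_1,\dots,J_k$. A given subgroup of order at most $k$ has its attributes in distinct blocks with probability at least $k!/k^k$. So, for some assignment, the union $U$ of the failing subgroups with this property has probability $\beta\in[c_k\Pi_k,\Pi_k]$.

Add a constant attribute to each block, so that each of these subgroups specifies exactly one category per block. By (8), $M_{J_1}\cdots M_{J_k}f>1$ on $U$. Markov's inequality and Lemma 3 give $\beta\le C_k\alpha L^k$. This proves (4) when $\beta>4^{-k}$.

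**A block with small sections.** Now let $\beta\le4^{-k}$ and $\delta=2\beta^{1/k}$, so that $\delta\le\beta^{1/(2k)}\le1/2$. Put $\beta_b=P(U\mid X_{J_b^c})$. The event $E_b=\{\beta_b>\delta\}$ does not depend on block $b$, and $P(E_b)\le\beta/\delta$.

For $k\ge2$, the Loomis–Whitney inequality for product measures gives
$$P\Big(\bigcap_bE_b\Big)\le\prod_bP(E_b)^{1/(k-1)}\le\beta/2 .$$
For $k=1$, the event $E_1$ is empty. In either case, some block $b$ has $\beta':=P(U\setminus E_b)\ge\beta/(2k)$.

**Counting overlaps in that block.** Let $\xi$ be the result of applying the other $k-1$ block operators to $f$, and fix $X_{J_b^c}=z$. The section of $U$ at $z$ is a union of events $\{X_j\in A\}$ with $j\in J_b$. Each comes from a failing subgroup $G$ whose other restrictions $z$ satisfies. The average of $\xi(\cdot,z)$ on this event is thus at least $\mathbb E[f\mid G]>1$.

For each $j$, let $U_j(z)$ be the union of its events. This union can be taken disjoint, so the average of $\xi(\cdot,z)$ on $U_j(z)$ also exceeds one. Define
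$$N=\mathbf 1\{\beta_b\le\delta\}\sum_{j\in J_b}\mathbf 1_{U_j(X_{J_b^c})}.$$
Then
$$\beta'\le\mathbb EN\le\mathbb E[\xi N]\le\|\xi\|_p\|N\|_r. \tag{10}$$

Applying (9) conditionally on $z$ gives $P(N\ge m)\le\beta'\delta^{m-1}$. Let $s=2r/\log(1/\delta)$. The inequality $1+sy\le(1+s)e^y$ at $y=(m-1)/s$ gives $m^r\delta^{(m-1)/2}\le(1+s)^r$. Therefore
$$\mathbb EN^r\le\beta'\sum_mm^r\delta^{m-1}\le4\beta'(1+s)^r .$$
Substituting into (10) and using Lemma 3, we obtain
$$\beta'\le e\alpha\big[2(2er)^{k-1}(1+s)\big]^p\le C_k\,\alpha L^{k-1}(1+s).$$
The last step holds because the bracket is at most $C_kr^k$ and $r^{p-1}\le2$. Since $s\le C_kL/\log(e/\Pi_k)$, this proves (4).

If $L\le\alpha^{-1/(2k)}$, then (4) gives $\Pi_k\le2C_k\sqrt\alpha$. Inserting this back into (4) yields the upper bound in (5). $\square$

### D.3 Lower bound in part (b)

We first obtain the order $\alpha L^{k-1}$. For $k\ge2$, apply Corollary 1 with $d=k$, noting that $x\le F_{k-1}(x)=e^{-L}$. For $k=1$, take $\tau=\epsilon\le B$ on a category of probability $\alpha/3$, and $\tau=-2\epsilon$ elsewhere.

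Next, choose the integer $I$ with $\alpha/4\le2^{-I}<\alpha/2$, and let $m=\lfloor L/(kI\log2)\rfloor$. If $m=0$, then $L\le C_k\log(1/\alpha)$ and the first bound suffices.

Otherwise, take $k$ blocks of $m$ independent uniform attributes, each with categories $[0,2^{-i}]$ for $0\le i\le I$. Let $E$ be the event that all attributes are at most $2^{-I}$, so that $e^{-L}\le P(E)\le\alpha$. Set
$$\tau=-2\epsilon+\alpha\epsilon\,\mathbf 1_E/P(E).$$
Then $\tau\le B$ and $\mathrm{WTE}_\alpha=-\epsilon$.

Consider a subgroup that restricts one attribute in each block $b$ to $[0,2^{-i_b}]$, where $\sum_bi_b=I$. It contains $E$ and has probability $2^{-I}$. Its average effect is $-2\epsilon+\alpha\epsilon2^I>0$, so it fails.

When $2^i\ge2m$, the minimum of a block lies in $(2^{-i-1},2^{-i}]$ with probability at least $m2^{-i}/4$. For small $\alpha$, we have $m\le L\le\alpha^{-1/(2k)}$, and hence $k\lceil\log_22m\rceil\le3I/4$. There are therefore at least $c_kI^{k-1}$ vectors $(i_b)$ with sum $I$ and all $2^{i_b}\ge2m$. They define disjoint sets of exposed people, so
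$$\Pi_k\ge c_kI^{k-1}m^k2^{-I}\ge c_k\,\frac{\alpha L^k}{\log(1/\alpha)}.\qquad\square$$

## E Proof of Theorem 3

By convexity of relative entropy, allowing randomized selections does not change $\Delta$. The function $\hat\Delta$ is finite and concave, so it is continuous at the interior point $\nu$.

**Upper bound.** Suppose $\Pi$ stays bounded away from zero along a subsequence. We show that $\gamma\le\kappa$.

Draw $\tilde X$ from $\nu^d$ conditioned on being exposed. Choose a failing subgroup $G=\prod_jA_j$ containing $\tilde X$, and draw $X'$ from $\nu^d(\cdot\mid G)$. Let
$$T_j=(X'_1,\dots,X'_{j-1},\tilde X_{j+1},\dots,\tilde X_d).$$
Let $Q_j$ and $Q_j'$ be the conditional laws of $\tilde X_j$ and $X'_j$ given $T_j$.

Given $(T_j,\tilde X_j,A_j)$, the variable $X'_j$ has law $\nu(\cdot\mid A_j)$. Thus $Q'_j$ arises from $Q_j$ by a randomized selection. Replacing the coordinates one at a time and using the chain rule gives
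$$\mathrm{KL}(X'\|\nu^d)-\mathrm{KL}(\tilde X\|\nu^d)=\sum_j\mathbb E\big[\mathrm{KL}(Q'_j\|\nu)-\mathrm{KL}(Q_j\|\nu)\big]\le d\,\hat\Delta(\bar Q),$$
where $\bar Q$ is the average marginal law of $\tilde X$. Since $d\,\mathrm{KL}(\bar Q\|\nu)\le\mathrm{KL}(\tilde X\|\nu^d)=\log(1/\Pi)=O(1)$, we have $\bar Q\to\nu$. Hence
$$\mathrm{KL}(X'\|\nu^d)\le\kappa d+o(d). \tag{11}$$

Take $f$ from (8) and let $E=\{f>1/2\}$. Then $\nu^d(E)\le2\alpha$, and $\nu^d(E\mid G)\ge e^{-L}/2$ for every failing $G$. Let $E'$ be the Hamming neighborhood of $E$ of radius $n=\lceil d^{2/3}\rceil$.

Each $\nu^d(\cdot\mid G)$ is a product measure. The bounded differences inequality, applied to the distance from $E$, gives $\nu^d(E'\mid G)\to1$ uniformly over failing $G$. On the other hand, $\nu^d(E')\le\binom dnC^n\nu^d(E)\le e^{-\gamma d+o(d)}$, where $C$ depends only on $\nu$. By data processing,
$$\mathrm{KL}(X'\|\nu^d)\ge P(X'\in E')\log\frac1{\nu^d(E')}-\log2\ge\gamma d-o(d).$$
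Together with (11), this gives $\gamma\le\kappa$.

**Lower bound.** Let $\gamma<\kappa$. There are a finite mixture $\nu=\sum_tp_tQ_t$ and selections $\sigma_t$ such that
$$I_0=\sum_tp_t\,\mathrm{KL}(Q_t\|\nu),\qquad I_1=\sum_tp_t\,\mathrm{KL}(Q_t^{\sigma_t}\|\nu)$$
satisfy $3\eta:=I_1-I_0-\gamma>0$. Note that $I_0$ is the mutual information of the joint law $p_tQ_t(x)$.

We use the covering lemma [9, Lemma 3.3]. For every sufficiently small $\delta>0$, it provides a set of at most $e^{d(I_0+\eta)}$ words $(t_1,\dots,t_d)$ such that $X$ matches some word with probability tending to one. Here a *match* means that every pair $(t,x)$ occurs among the $(t_j,X_j)$ with frequency within a factor $1\pm\delta$ of $p_tQ_t(x)$.

Put $\ell(t,y)=\log(Q_t^{\sigma_t}(y)/\nu(y))$. Let $E$ be the set of vectors $y$ for which $\sum_j\ell(t_j,y_j)\ge d(I_1-\eta)$ for some word. Markov's inequality for the likelihood ratio and a union bound give $\nu^d(E)\le e^{-d(\gamma+\eta)}=o(\alpha)$. Set $\tau=B$ on $E$ and $\tau=-2\epsilon$ elsewhere. Assumption 2 then holds for large $d$.

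If $x$ matches a word, consider the subgroup $G=\prod_j\sigma_{t_j}(x_j)$, which contains $x$. Conditionally on $G$, the terms $\ell(t_j,X_j)$ are independent and uniformly bounded. For small $\delta$, their sum has mean at least $d(I_1-\eta/2)$. Chebyshev's inequality gives $\nu^d(E\mid G)\to1$ uniformly, so $G$ fails for large $d$. Hence $\Pi\to1$.

**Fair binary attributes.** A selection that keeps both singletons, or merges both values into the whole range, has nonpositive gain. A selection that merges only a value of $Q$-probability $s$ has gain $h(s)-h(s/2)$, where $h$ is the binary entropy. The derivative of this gain is
$$\frac12\log\frac{(1-s)^2}{s(2-s)},$$
which is decreasing and vanishes at $s=1-1/\sqrt2$. Using $h(s)=sh'(s)-\log(1-s)$, the maximum is
$$\log\frac{1-s/2}{1-s}=\log\frac{1+\sqrt2}2 .$$
The maximizing $Q$ and its reflection average to $\nu$, so $\hat\Delta(\nu)=\max\Delta$. $\square$

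## F Proof of Proposition 1

Let $\omega=\binom d{\lfloor d/2\rfloor}$, and partition the subsets of $\{1,\dots,d\}$ into $\omega$ chains. Subgroups whose sets of restricted attributes lie in one chain are nested or disjoint. Hence the union $U_i$ of the failing subgroups from chain $i$ has $\mathbb E[\tau\mathbf 1_{U_i}]>0$ unless it is empty. Let $U=\bigcup_iU_i$. If $\Pi>0$, then
$$0<\mathbb E\Big[\tau\sum_i\mathbf 1_{U_i}\Big]\le\mathbb E[(\omega\tau_+-\tau_-)\mathbf 1_U]\le\int_0^\Pi(\omega q_+-q_-).$$

Conversely, suppose the integral is positive at $\beta$. Write $\tau=q(V)$ with $V$ uniform, and assign binary attributes as follows:

- If $V>\beta$, all attributes are $0$.
- If $V\le\beta$ and $\tau>0$, all attributes are $1$.
- Otherwise, $X$ is the indicator of an independent, uniformly random subset of size $\lfloor d/2\rfloor$.

For each subset $J$ of this size, the subgroup $G=\{X_j=1\text{ for all }j\in J\}$ has $\mathbb E[\tau\mathbf 1_G]=\int_0^\beta(q_+-q_-/\omega)>0$. These subgroups cover $\{V\le\beta\}$, so $\Pi\ge\beta$. $\square$
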